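# Which Node Pairs Can Network Cross-Validation Hold Out?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network cross-validation hides some node pairs and predicts them from the rest. We study an arbitrary choice of hidden pairs, for networks with exchangeable nodes and an incoherent low rank probability matrix. Let $\gamma$ be the absolute spectral gap of the graph of retained pairs. If its degrees exceed a polynomial in the rank, the incoherence, $\log n$ and $1/\gamma$, the matrix can be completed stably. For rank at least three, the best stability constant is $\gamma^{-1/2}$ up to a factor of six. Under Bernoulli noise, with enough observed edges per node, every such design that is nearly regular and has a gap bounded below attains the minimax rate of uniform sampling. The estimator used for these results is not known to be efficiently computable. For dense designs with a gap and a fixed low rank kernel, we give a polynomial time estimator and a lower bound that matches its worst case risk, including the constant. This risk depends on the design only through its degrees. In that setting regular designs are optimal, the $V$-fold block-wise split of Chen and Lei loses a factor $1+1/V$, and its $V$ fits can be replaced by one when $V\ge3$.

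## 1 Introduction

Cross-validation for a single network begins with a decision about which node pairs to hide. Hoff (2008) and Li, Levina and Zhu (2020) hide pairs uniformly at random. Chen and Lei (2018) hide all pairs inside a random group of nodes. Chakrabarty, Sengupta and Chen (2025) hide the pairs between several groups. The guarantees in these papers, and in the penalized extension of Yang, Chen and Yang (2025), are specific to one design. Dabbs and Junker (2016) compare designs by simulation. Chen and Lei note that their approach extends to models whose edge probabilities can be estimated from a subset of rows. This suggests two general questions. From which sets of pairs can the hidden probabilities be estimated? Among those sets, which is best?

The theory of matrix completion answers only part of the first question. For worst case matrices, Chatterjee (2020) showed that stable recovery requires every graphon limit of the observed pattern to be nonzero almost everywhere. This excludes a hidden block. Guarantees for expander patterns either require a very small second singular value (Bhojanapalli and Jain, 2014), or leave an error proportional to it (Heiman, Schechtman and Shraibman, 2014). Other methods use the block form of the pattern, or overlap between every two rows (Cai, Cai and Zhang, 2016; Bai and Ng, 2021; Chan and Li, 2023; Xiong and Pelger, 2023).

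The closest results for general patterns concern additive and rank one matrices. There the graph Laplacian governs the error (Jochmans and Weidner, 2019; Cosse and Demanet, 2021; Chen, Xi and Yu, 2024). We are not aware of a corresponding theorem in general rank.

Our starting point is a feature of the split of Chen and Lei: the pattern is highly structured, but the nodes are assigned to it at random. We show that this randomness alone removes the worst case obstruction. The latent vectors are then evenly spread over the neighborhoods and the slowly mixing parts of the design. Any two low rank matrices with this property that are close on the retained pairs are close everywhere, and the price is the inverse spectral gap. The gap need not be near one.

Section 2 proves matching upper and lower bounds for stable completion and derives minimax rates. These results need no lower bound on the nonzero eigenvalues of the probability matrix. That section also characterizes the group-based designs from which every graphon can be estimated. Section 3 gives a polynomial time estimator and the exact first order risk for dense designs. Section 4 compares the usual splits, and Section 5 discusses limitations. Proofs are in the Appendix.

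## 2 Hold-out designs for low rank network models

Given a symmetric $n\times n$ matrix $P$, the edges $A_{ij}$ $(i<j)$ are independent Bernoulli$(P_{ij})$ variables. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\circ$ for the entrywise product.

### 2.1 General node-pair splitting

A *design* is a symmetric matrix $w$ of nonnegative weights with zero diagonal, total sum one, and positive row sums $m_i$. It is chosen independently of the network. The pairs with $w_{ij}>0$ form the *fitting set*, and $d_i$ is the number of fitting pairs that contain $i$. A design is *unweighted* if its positive weights are equal. Put
$$p_{ij}=\frac{w_{ij}}{m_i},\qquad N_{ij}=\frac{w_{ij}}{\sqrt{m_im_j}},\qquad N_0=N-\sqrt m\sqrt m^{\,T},\qquad |N_0|=(N_0^2)^{1/2}.$$
We describe the design by
$$\gamma=1-\|N_0\|,\qquad d=\frac1{\max_{ij}p_{ij}},\qquad \beta=\max\Big\{\frac1d,\ \max_i|N_0|_{ii}\Big\}.$$
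The *gap* $\gamma$ is positive exactly when the graph of fitting pairs is connected and not bipartite. For an unweighted design, $d=\min_i d_i$. Since $N_{ij}^2=p_{ij}p_{ji}$ and $m_j=\sum_im_ip_{ij}$,
$$N_{ij}\le \frac1d,\qquad \sum_jN_{ij}^2\le\frac1d,\qquad m_j\le\frac1d,\qquad \beta\le d^{-1/2}.\tag{1}$$

Errors on the fitting set and on all pairs are measured by
$$\|M\|_w^2=\sum_{i,j}w_{ij}M_{ij}^2,\qquad \|M\|_m^2=\sum_{i,j}m_im_jM_{ij}^2,$$
with inner products $\langle\cdot,\cdot\rangle_w$ and $\langle\cdot,\cdot\rangle_m$. When $m_i\asymp1/n$, the second is comparable to the ordinary mean squared error.

### 2.2 Estimating edge probabilities from the fitting set

A rank constraint alone is not enough. If a diagonal block is hidden, adding a constant to it raises the rank by at most one and changes no fitting pair. We exclude such fits as follows.

**Definition 1 (Balanced factors).** A matrix $Y\in\mathbb R^{n\times r}$ with rows $y_j$ is *$\epsilon$-balanced* if
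$$\max_i\Big\|\sum_jp_{ij}y_jy_j^T-I_r\Big\|\le\epsilon\qquad\text{and}\qquad\big\||N_0|\circ YY^T\big\|\le1-\gamma+\epsilon.$$

The first requirement is akin to conditions of Bhojanapalli and Jain (2014) and Liu, Liu and Yuan (2017). The second allows a small gap.

Let $\mathcal C_r$ be the set of matrices $Y\Theta Y^T$, with $Y\in\mathbb R^{n\times r}$ being $\gamma/8$-balanced and $\Theta$ symmetric. Define $\hat P_r$ by minimizing $\|A-M\|_w$ over $M\in\mathcal C_r$ and clipping the entries to $[0,1]$. Set $\hat P_r=0$ if $\mathcal C_r$ is empty.

### 2.3 Validation on the testing set

For a symmetric set $T$ of off-diagonal pairs, define
$$R_T(\hat P)=\frac1{|T|}\sum_{(i,j)\in T}\mathbb E(\hat P_{ij}-P_{ij})^2 .$$
When $T$ is disjoint from the fitting set, cross-validation selects the $\hat k\in\{1,\dots,n\}$ that minimizes $\sum_T\{A_{ij}-(\hat P_k)_{ij}\}^2$.

### 2.4 Theoretical properties

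We use the following conditions.

* **(A1)** $P=X\Lambda X^T$ has entries in $[0,\rho]$, where $\rho\le1$, $\Lambda$ is a symmetric $r\times r$ matrix, and the rows of $X$ satisfy $\|x_i\|^2\le L$. Either the rows are i.i.d. with $\mathbb Ex_ix_i^T=I_r$, or they are a uniformly random ordering of a fixed list with $n^{-1}\sum_ix_ix_i^T=I_r$.
* **(A2)** $\beta L\log n\le10^{-4}\gamma^2$.
* **(A3)** For a constant $c>0$, the design is unweighted with $d\ge cn$ and $\gamma\ge c$. Also $|T|\ge cn^2$ and $\rho\ge(\log n)/n$.

Condition (A1) covers any fixed matrix of rank $r$ whose eigenvector matrix has squared row norms at most $L/n$, once its nodes are assigned to the design at random. A stochastic block model with $K$ blocks and smallest block proportion $\pi_{\min}$ has $r=K$ and $L=1/\pi_{\min}$. Degree corrected models with bounded degree parameters and random dot product graphs are also covered. The matrix $\Lambda$ may be indefinite or singular.

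By (1), condition (A2) holds if $d\ge10^8(L\log n)^2/\gamma^4$, so the fitting set may be very sparse. Condition (A3) describes the dense designs used in practice and is imposed only where stated.

**Definition 2 (Stable completion).** A map $\Phi$ from the fitting entries of a matrix to $\mathbb R^{n\times n}$ is *$\kappa$-stable* if, under every model satisfying (A1) with the given $(r,L,\rho)$, with probability at least $2/3$,
$$\|\Phi(P+E)-P\|_m\le\kappa\|E\|_w\quad\text{for all symmetric }E .$$

**Theorem 1 (The gap determines stability).**

(a) Under (A1) and (A2), the rule defining $\hat P_r$ is $3\gamma^{-1/2}$-stable, and the probability in Definition 2 is at least $1-n^{-2}$. In particular, noiseless completion is exact with this probability.

(b) Let $3\le r\le L$ and $d\ge200$. Every $\kappa$-stable map has $\kappa\ge\frac12\gamma^{-1/2}$. No stable map exists if $\gamma=0$.

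We next consider Bernoulli observations. A *graphon model* has $P_{ij}=\rho f(U_i,U_j)$, where the $U_i$ are independent and uniform on $[0,1]$, and $f$ is symmetric and measurable with values in $[0,1]$. Let $f_r$ be its average over the cells of the regular $r\times r$ grid.

**Theorem 2 (Estimation rates).** There are absolute constants $C,c_1>0$ such that the following hold.

(a) Under (A1) and (A2),
$$\mathbb E\|\hat P_r-P\|_m^2\le\frac{Cr}{\gamma^2d}\Big(\rho+\frac{\log n}d\Big).$$

(b) Under any graphon model, if (A2) holds with $L=r$, the same bound holds with the additional term $C\gamma^{-1}\rho^2\|f-f_r\|_{L^2}^2$.

(c) Let $2\le r\le L$, and let $d_*$ satisfy $r\le\rho d_*$. There is a model satisfying (A1) in which every estimator based on the fitting set has
$$\mathbb E(\hat P_{ij}-P_{ij})^2\ge c_1\rho r/d_*\quad\text{whenever } i\ne j \text{ and }\min(d_i,d_j)\le d_* .$$

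Consider any unweighted design satisfying (A2), with comparable degrees and gap bounded below. If $r\ge2$ and $\rho d\ge\max(r,\log n)$, its minimax risk is of order $\rho r/d$. This is also the rate for uniformly sampled pairs.

A *group design* divides the nodes into $V$ groups with fixed positive limiting proportions. Each pair between groups $a$ and $b$ enters the fitting set independently, with a fixed probability $\omega_{ab}\in[0,1]$, and all fitting pairs have equal weight. The *pattern graph* joins $a$ and $b$ when $\omega_{ab}>0$. A loop counts as an odd cycle.

**Corollary 3 (Which group designs work).** Let $\rho\ge(\log n)/n$.

(a) If the pattern graph is connected and not bipartite, then $d\ge cn$ and $\gamma\ge c$ for some $c>0$, with probability tending to one. With $r=\lceil\log\log n\rceil$, we have $n^{-2}\mathbb E\|\hat P_r-P\|_F^2=o(\rho^2)$ for every fixed graphon.

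(b) Otherwise, there is $c>0$ such that every estimator has $n^{-2}\mathbb E\|\hat P-P\|_F^2\ge c\rho^2$ in some block model with two communities.

**Corollary 4 (Adaptation by cross-validation).** Assume (A3), with $T$ disjoint from the fitting set. Under (A1) and (A2), $R_T(\hat P_{\hat k})\le C\rho r/n$. Under any graphon model,
$$R_T(\hat P_{\hat k})\le C\min_{1\le r\le c'\sqrt n/\log n}\Big\{\rho^2\|f-f_r\|_{L^2}^2+\frac{\rho r}n\Big\}.$$
Here $C$ and $c'>0$ depend only on $c$.

## 3 Efficient computation and the optimal design

### 3.1 A polynomial time estimator

Let $D=\operatorname{diag}(m)$, and let $\|M\|_*$ be the sum of the singular values of $D^{1/2}MD^{1/2}$. This is the weighted trace norm of Salakhutdinov and Srebro (2010). The last step below is a Gauss–Newton step, as in Zilber and Nadler (2022).

**Algorithm 1: Completion from a dense design**

**Input:** the design $w$ and the fitting entries of $A$.

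1. Put $\hat\rho=\sum_{ij}w_{ij}A_{ij}$. If $\hat\rho=0$, output zero. Otherwise put $\lambda=\hat\rho(n\hat\rho)^{-1/3}$.
2. Let $\check P$ minimize $\frac12\|A-M\|_w^2+\lambda\|M\|_*$ over symmetric $M$.
3. Let $\hat r$ be the number of eigenvalues of $D^{1/2}\check PD^{1/2}$ with modulus above $\hat\rho(n\hat\rho)^{-1/6}$. Let $\hat X$ be $D^{-1/2}$ times the matrix of their eigenvectors.
4. Let $\tilde P$ minimize $\|A-M\|_w$ over $M=\hat XB^T+B\hat X^T$, $B\in\mathbb R^{n\times\hat r}$. Output $P^\star$, obtained by clipping $\tilde P$ to $[0,1]$.

### 3.2 The exact first order risk

A *rank $r$ kernel* specifies $P=\rho_nX\Lambda_0X^T$. Here $\Lambda_0$ is fixed and nonsingular, the $x_i$ are i.i.d. from a fixed bounded law with $\mathbb Ex_ix_i^T=I_r$, and $0\le x_i^T\Lambda_0x_j\le1$. Define
$$h_T=\frac1{|T|}\sum_{(i,j)\in T}\Big(\frac1{d_i}+\frac1{d_j}\Big).$$

**Theorem 5 (Only the degrees matter).** Fix $r$, and consider a sequence satisfying (A3) with $\rho=\rho_n\le1/2$.

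(a) For every rank $r$ kernel, $\mathbb P(\hat r=r)\to1$ and
$$R_T(P^\star)\le(1+o(1))\,r\rho(1-\rho)\,h_T .$$

(b) For every $\delta\in(0,1)$ there is a rank $r$ kernel such that every estimator based on the fitting set, even one that knows the kernel, satisfies
$$R_T(\hat P)\ge(1-\delta-o(1))\,r\rho(1-\rho)\,h_T .$$

For uniform sampling with Gaussian noise, sharp constants were obtained by Chen, Fan, Ma and Yan (2019). For additive models, inverse degree approximations appear in Jochmans and Weidner (2019). Theorem 5 holds in every fixed rank, and the testing set may consist of entire blocks.

**Corollary 6 (Optimal design).** Let $T$ be the complement of the fitting set, containing a fraction $\tau$ of all pairs. Then
$$h_T\ge\frac{2}{(1-\tau)(n-1)},$$
with equality exactly when all $d_i$ are equal. Hence, among designs satisfying (A3), every regular design minimizes the worst case first order risk of Theorem 5.

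## 4 Examples

**Example 1: the usual splits.** For a group design with proportions $\alpha_b$, the limiting gap is that of the $V$-state Markov chain with transition probabilities proportional to $\omega_{ab}\alpha_b$. This gives the following limits.

| Hidden pairs | $\tau$ | $\gamma$ | $nh_T/2$ |
|---|---|---|---|
| Uniformly random | $\tau$ | $1$ | $1/(1-\tau)$ |
| One of $V$ equal diagonal blocks | $1/V^2$ | $1-1/V$ | $V/(V-1)$ |
| All $V$ equal diagonal blocks | $1/V$ | $(V-2)/(V-1)$ | $V/(V-1)$ |

The second row is one fold of the method of Chen and Lei. In the setting of Theorem 5, its risk is $1+1/V$ times that of a regular design hiding as many pairs. Three-fold block-wise splitting thus has the sample size ratio of nine-fold pair splitting, but the accuracy of three-fold pair splitting.

The third row tests exactly the pairs tested by all $V$ folds together. For $V\ge3$ it attains the same first order risk with a single fit. For $V=2$ it is bipartite and fails.

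Fitting only on the subnetwork of the retained nodes gives a disconnected pattern, so it also fails. The overlapping design of Chakrabarty, Sengupta and Chen is connected and has loops, so Corollary 3(a) applies.

**Example 2: a small subset of rows.** Suppose only $n_1$ rows are retained, with $3\le n_1\le n/2$. Spread half the weight evenly over pairs of retained nodes, and half over the other fitting pairs. Then $\gamma=2/3$, $d=n_1$, $\beta\le2/n_1$ and $m_i\ge1/(4n)$. By Theorem 2, the minimax mean squared error over the whole matrix is of order $\rho r/n_1$, provided $r\ge2$, $n_1\ge CL\log n$ and $\rho n_1\ge\max(r,\log n)$.

## 5 Discussion

**Scope of the comparison.** Theorem 5 compares designs by prediction accuracy in low rank models. Procedures that exploit discrete community labels can converge faster and may rank designs differently. We make no claim that the cross-validated $\hat k$ avoids over-selection. Independence between the design and the latent vectors is used throughout.

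**What remains open.** We do not know how to compute $\hat P_r$ in polynomial time, and Algorithm 1 is analyzed only for dense designs and fixed kernels. In the worst case (A2) requires degrees quadratic in $L\log n$, whereas uniform sampling needs only nearly linear growth in $L$. The dependence on $\gamma$ is sharp for arbitrary perturbations, by Theorem 1. We do not claim that the factor $\gamma^{-2}$ in Theorem 2 is sharp for random noise.

## Appendix: Proofs

Clipping to $[0,1]$ cannot increase the error at any entry, so on good events we analyze the unclipped estimators. Constants may change from line to line.

### A.1 Preliminary results

**Lemma 7 (Fitting error controls total error).** Let $X$ and $Y$ be $\epsilon$-balanced, with $\epsilon\le\gamma/8$. Every matrix of the form $H_{ij}=a_i^Ty_j+x_i^Tb_j$ satisfies
$$\|H\|_w^2\ge\tfrac{\gamma}2\|H\|_m^2 .$$

*Proof.* Averaging the first balance condition with weights $m_i$ shows that $\sum_jm_jx_jx_j^T$ and $\sum_jm_jy_jy_j^T$ are within $\epsilon$ of $I$.

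For any matrix $K$, replacing $(a_i,b_j)$ by $(a_i-K^Tx_i,\ b_j+Ky_j)$ leaves $H$ unchanged. We may therefore assume $\sum_im_ix_ia_i^T=0$. Put $S=\sum_im_i(\|a_i\|^2+\|b_i\|^2)$. The cross term in $\|H\|_m^2$ now vanishes, so $\|H\|_m^2\le(1+\epsilon)S$.

In $\|H\|_w^2$, the two squared terms sum to at least $(1-\epsilon)S$, by the first balance condition. The cross term equals $2\sum_{k,l}s_{kl}^TNt_{kl}$, where
$$s_{kl}(i)=\sqrt{m_i}\,a_{ik}x_{il},\qquad t_{kl}(j)=\sqrt{m_j}\,y_{jk}b_{jl}.$$
Each $s_{kl}$ is orthogonal to $\sqrt m$, so $N$ can be replaced by $N_0$. The spectral theorem gives $2|s^TN_0t|\le s^T|N_0|s+t^T|N_0|t$. With $v_k(i)=\sqrt{m_i}a_{ik}$,
$$\sum_ls_{kl}^T|N_0|s_{kl}=v_k^T\big(|N_0|\circ XX^T\big)v_k\le(1-\gamma+\epsilon)\|v_k\|^2 .$$
The same argument applies to $t_{kl}$, summing over $k$ and using $Y$. So the cross term has modulus at most $(1-\gamma+\epsilon)S$. Hence $\|H\|_w^2\ge(\gamma-2\epsilon)S$, and $(\gamma-2\epsilon)/(1+\epsilon)\ge\gamma/2$. ∎

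Balanced factors form a compact set. When $\gamma>0$, Lemma 7 bounds $\Theta$ in terms of $\|Y\Theta Y^T\|_w$, so the minimum defining $\hat P_r$ is attained.

**Lemma 8 (Exchangeable factors are balanced).** Under (A1), for $0<\epsilon\le1$, the matrix $X$ is $\epsilon$-balanced with probability at least $1-3nr\exp\{-\epsilon^2/(18\beta L)\}$. Under (A2), it is $\gamma/8$-balanced with probability at least $1-n^{-2}$.

*Proof.* We use the matrix Bernstein inequality
$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_jZ_j\Big)\ge t\Big\}\le s\exp\Big\{-\frac{t^2}{12v+4\sqrt2Rt}\Big\}.$$
Here the $Z_j$ are centered symmetric $s\times s$ matrices with $\|Z_j\|\le R$ and $\|\sum_j\mathbb EZ_j^2\|\le v$. It holds for independent $Z_j$ (Tropp, 2012). It also holds for $Z_j=Z_{j,\pi(j)}$, with a deterministic array and a uniform permutation $\pi$ (Mackey et al., 2014, Corollary 10.3).

Take $Z_j=\pm K_j\otimes(x_jx_j^T-I)$, where $K_j\succeq0$, $\|K_j\|\le\beta$ and $\sum_jK_j\preceq I$. Since $\mathbb E(x_jx_j^T-I)^2\preceq LI$, we may use $R=v=\beta L$. Choosing the scalars $K_j=p_{ij}$, for each $i$, gives the first balance condition.

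For the second, let $q_j=|N_0|^{1/2}e_j$ and $K_j=q_jq_j^T$. The matrix $|N_0|\circ XX^T$ is the Gram matrix of the vectors $q_j\otimes x_j$. Its norm therefore equals that of $\sum_jK_j\otimes x_jx_j^T$, whose mean $|N_0|\otimes I$ has norm $1-\gamma$. A union bound proves the first claim.

Under (A2), $r\le L\le n$ and $\gamma^2/(1152\beta L)\ge8\log n$. This gives the second claim. ∎

**Lemma 9 (Noise).** Let $0\le P_{ij}\le\rho$ and $E=A-P$. Conditionally on $P$, with probability at least $1-n^{-2}$,
$$\xi:=\|N\circ E\|\le C\big(\sqrt{\rho/d}+\sqrt{\log n}/d\big).$$
Also, $|\langle E,H\rangle_w|\le\xi\|H\|_*$ for every $H$.

*Proof.* Let $Z$ be symmetric with independent centered entries on and above the diagonal, bounded by $R$, and with row sums of variances at most $v$. Then $\mathbb P(\|Z\|\ge C\sqrt v+t)\le n\exp\{-t^2/(CR^2)\}$ (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13). By (1), we may take $v=\rho/d$ and $R=1/d$.

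The last claim is trace duality, since $\langle E,H\rangle_w$ is the Frobenius product of $N\circ E$ and $D^{1/2}HD^{1/2}$. ∎

### A.2 Proof of Theorem 1

(a) On the event of Lemma 8, $P\in\mathcal C_r$. The minimizer $M$ for the data $P+E$ therefore satisfies $\|M-P\|_w\le2\|E\|_w$. The difference $M-P=Y\Theta Y^T-X\Lambda X^T$ has the form in Lemma 7. Hence $\|M-P\|_m\le\sqrt{8/\gamma}\,\|E\|_w$.

(b) Choose $s\in\{-1,1\}$ and $\phi\in\mathbb R^n$ such that
$$\sum_im_i\phi_i=0,\qquad\sum_im_i\phi_i^2=1,\qquad\sum_jp_{ij}\phi_j=s(1-\gamma)\phi_i .$$
Then $\sum w_{ij}(\phi_i-s\phi_j)^2=2\gamma$ and $\sum m_im_j(\phi_i-s\phi_j)^2=2$.

Let $\theta_i$ be independent uniform angles, and put
$$P_{ij}=\tfrac\rho2\{1+\cos(\theta_i-s\theta_j)\}.$$
This satisfies (A1) with $x_i=(1,\sqrt2\cos\theta_i,\sqrt2\sin\theta_i)$, padded with $r-3$ independent random signs. Define $P'$ in the same way from $\theta_i'=\theta_i+t\phi_i$. It has the same law as $P$. Moreover $\|P'-P\|_w^2\le(\rho t/2)^2\,2\gamma$, and uniformly in $\theta$, as $t\to0$,
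$$P'-P=-\tfrac{\rho t}2\Delta+O(t^2),\qquad\Delta_{ij}=(\phi_i-s\phi_j)\sin(\theta_i-s\theta_j).$$

Put $z_k=\sum_jm_j\phi_j^ke^{2\mathrm i\theta_j}$. Using $\sin^2u=(1-\cos2u)/2$ and $|z_2|\le1$, we get
$$\|\Delta\|_m^2\ge1-|z_0|-|z_1|^2 .$$
By (1), $\mathbb E|z_0|^2$ and $\mathbb E|z_1|^2$ are at most $1/d$. Markov's inequality gives $\|\Delta\|_m^2\ge1/2$ with probability at least $1-4d^{-1/2}>2/3$.

For each $t$, this event meets the event that the stability inequality holds for both $P$ and $P'$. On the intersection, $\Phi(P')=P'$, and so $\|P'-P\|_m\le\kappa\|P'-P\|_w$. Letting $t\to0$ gives $1/2\le2\gamma\kappa^2$. ∎

### A.3 Proof of Theorem 2

(a), (b) Put $P^0=P$ in (a), and $P^0_{ij}=\rho f_r(U_i,U_j)$ in (b). The latter satisfies (A1) with $L=r$, taking $x_i=\sqrt r\,e_k$ when $U_i$ lies in the $k$th interval.

Work on the events of Lemmas 8 and 9, and let $H$ be the minimizer minus $P^0$. It has rank at most $2r$. Comparing the two objective values gives
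$$\|H\|_w^2\le2\langle A-P^0,H\rangle_w\le2\|P-P^0\|_w\|H\|_w+2\xi\sqrt{2r}\,\|H\|_m .$$
Two applications of Lemma 7 yield
$$\|H\|_m\le\sqrt{8/\gamma}\,\|P-P^0\|_w+\sqrt{32r}\,\xi/\gamma .$$
In (b), $\mathbb E\|P-P^0\|_w^2=\rho^2\|f-f_r\|_{L^2}^2$. The quantity $\mathbb E\|P-P^0\|_m^2$ exceeds this by at most the diagonal contribution $\rho^2/d$. The exceptional event contributes at most $2n^{-2}$, because of clipping. Both bounds follow.

(c) Let $q=\lfloor r/2\rfloor$. Give each node an independent uniform class $k_i\in\{1,\dots,q\}$ and an independent uniform vector $\varepsilon_i\in\{-1,1\}^q$. Put
$$P_{ij}=\rho/2+\delta(\varepsilon_{i,k_j}+\varepsilon_{j,k_i}),\qquad\delta=\tfrac1{20}\sqrt{\rho q/d_*}.$$
The entries lie in $[0.4\rho,0.6\rho]$. Condition (A1) holds with $x_i=(\sqrt q\,e_{k_i},\varepsilon_i)$, padded with a random sign if $r$ is odd.

Suppose $d_i\le d_*$, and reveal every latent variable except $\varepsilon_{i,k_j}$. Flipping this sign changes $P_{ij}$ by $2\delta$. It affects only the fitting pairs $(i,l)$ with $k_l=k_j$, whose expected number is at most $1+d_*/q\le2d_*/q$. Each contributes Kullback–Leibler divergence at most $4\delta^2/(0.16\rho)=q/(16d_*)$.

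By Pinsker's and Jensen's inequalities, the expected total variation distance between the two conditional laws is at most $1/4$. The two-point Bayes risk is at least $\delta^2$ times one minus that distance. Thus the risk is at least $3\delta^2/4$. ∎

### A.4 Proofs of the corollaries

*Corollary 3.* (a) With probability $1-O(n^{-2})$, the degrees in group $a$ are uniformly $n\sum_b\omega_{ab}\alpha_b+o(n)$, by Hoeffding's inequality. With the same probability, the adjacency matrix of the fitting set is within $O(\sqrt n)$ of its mean in spectral norm, by the inequality quoted in Lemma 9.

So $N$ is within $o(1)$ of a block constant matrix whose nonzero eigenvalues are those of the chain in Example 1. That chain is irreducible and aperiodic, so $\gamma$ is bounded below. Now apply Theorem 2(b), using $\|f-f_r\|_{L^2}\to0$ and $r/(n\rho)\to0$.

(b) Take $P_{ij}=\rho(2+s\varepsilon_i\varepsilon_j)/4$, with independent uniform signs $\varepsilon_i$ and $s\in\{-1,1\}$. If the pattern is disconnected, flip the signs in one component. If it is bipartite, flip the signs on one side and replace $s$ by $-s$.

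In both cases the new matrix $P'$ is again a two-block model. It agrees with $P$ on every possible fitting pair, and differs by $\rho/2$ on a positive fraction of all pairs. Couple the two models to have identical fitting data. The two squared errors then sum to at least $\|P-P'\|_F^2/2$. ∎

*Corollary 4.* Condition on $P$ and the fitting data, and put $S_k=\sum_T(\hat P_k-P)_{ij}^2$. Up to a term free of $k$, the testing loss is $S_k-2\sum_TE_{ij}(\hat P_k-P)_{ij}$. By Hoeffding's inequality, with probability at least $1-n^{-2}$ the last sum has modulus at most $C\sqrt{S_k\log n}$ for all $k\le n$. Then $S_{\hat k}\le2\min_kS_k+C\log n$. Divide by $|T|$ and apply Theorem 2, using $m_i\asymp1/n$ and $(\log n)/n^2\le\rho/n$. ∎

*Corollary 6.* With $t_i=n-1-d_i$, we have $h_T=2\sum_i\{t_i/(n-1-t_i)\}/\sum_it_i$. Apply Jensen's inequality to the strictly convex function $t/(n-1-t)$. ∎

### A.5 Proof of Theorem 5(a)

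Identify $M$ with the operator $g\mapsto(\sum_jM_{ij}m_jg_j)_i$ on $L^2(m)$. Then $\|\cdot\|_m$ is the Hilbert–Schmidt norm and $\|\cdot\|_*$ is the trace norm. Products of $n\times n$ matrices below are operator products.

Define $(\mathcal WM)_{ij}=w_{ij}M_{ij}/(m_im_j)$, so that $\langle M,M'\rangle_w=\langle\mathcal WM,M'\rangle_m$ and $\|\mathcal WE\|_{\rm op}=\xi$. By (A3), both $\|\mathcal WM\|_m$ and $\|M\|_w$ are at most $C\|M\|_m$.

Put $\sigma=\sqrt{\rho/n}$ and $\eta=(n\rho)^{-1/3}$. Then
$$\eta\to0,\qquad\sigma=o(\eta\rho),\qquad\eta^2\rho=o(\sigma).$$
Let $\mathcal G$ be the event that $X$ is $n^{-1/5}$-balanced and $\xi\le C\sigma$. By (1) and Lemmas 8 and 9, $\mathbb P(\mathcal G^c)\le2n^{-2}$ for large $n$. The bounds in Steps 1 to 3 are uniform on $\mathcal G$.

Let $G_i=\sum_jp_{ij}x_jx_j^T$ and $\bar G=\sum_im_iG_i$. Both are $I+o(1)$, so the $r$ nonzero singular values of $P$ are of order $\rho$. Let $\Pi$ be the orthogonal projection onto the column span of $X$. For symmetric $M$, write
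$$M_\perp=(I-\Pi)M(I-\Pi),\qquad\mathcal PM=M-M_\perp .$$
Lemma 7 and $\bar G=I+o(1)$ give
$$\|\mathcal PM\|_m\le C\|\mathcal PM\|_w,\tag{2}$$
$$\|\mathcal PM\|_m^2\le4\|M\Pi\|_m^2\le C\sum_im_i\Big\|\sum_jM_{ij}m_jx_j\Big\|^2 .\tag{3}$$
By (2), $\rho\ge\sum w_{ij}P_{ij}\ge\|P\|_w^2/\rho\ge c\rho$. Also $|\hat\rho-\sum w_{ij}P_{ij}|\le\xi$. Thus $\hat\rho\asymp\rho$ and $\lambda\asymp\eta\rho$.

**Step 1: the convex program.** We use a dual certificate, in the manner of Candès and Recht (2009). Let $Q$ be the sign of the operator $P$. Then $Q=XSX^T$, with $S$ symmetric and $\|S\|\le1+o(1)$. The certificate is $\mathcal WQ$, and it has two properties.

First, applying (3) to $\mathcal WQ-Q$ produces the vectors $(G_i-\bar G)Sx_i$. Hence
$$\|\mathcal P(\mathcal WQ-Q)\|_m=o(1).\tag{4}$$

Second, let $g$ be a unit vector of $L^2(m)$ orthogonal to the columns of $X$. Put $s_k(i)=\sqrt{m_i}\,g_ix_{ik}$, which is orthogonal to $\sqrt m$. Then
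$$|\langle Q,gg^T\rangle_w|=\Big|\sum_{k,l}S_{kl}\,s_k^TN_0s_l\Big|\le\|S\|\sum_ks_k^T|N_0|s_k\le1-\gamma+o(1),$$
by the second balance condition. The spectral decomposition of $M_\perp$ gives
$$|\langle Q,M_\perp\rangle_w|\le(1-\gamma+o(1))\|M_\perp\|_* .\tag{5}$$

Let $H=\check P-P$. The subgradient inequality for the trace norm is $\|P+H\|_*\ge\|P\|_*+\langle Q,\mathcal PH\rangle_m+\|H_\perp\|_*$. Optimality of $\check P$ therefore implies
$$\tfrac12\|H\|_w^2\le\xi\|H\|_*-\lambda\langle Q,\mathcal PH\rangle_m-\lambda\|H_\perp\|_* .$$
By (4), (5) and $\|Q\|_w\le C$,
$$-\langle Q,\mathcal PH\rangle_m\le C\|H\|_w+(1-\gamma+o(1))\|H_\perp\|_*+o(1)\|\mathcal PH\|_m .$$
We also have $\xi=o(\lambda)$ and $\|H\|_*\le\sqrt{2r}\|\mathcal PH\|_m+\|H_\perp\|_*$. Finally, (2) gives $\|\mathcal PH\|_m\le C(\|H\|_w+\|H_\perp\|_*)$. Combining these bounds,
$$\tfrac12\|H\|_w^2+\lambda(\gamma-o(1))\|H_\perp\|_*\le C\lambda\|H\|_w .$$
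Thus $\|H\|_w$, $\|H_\perp\|_*$ and $\|H\|_m$ are all $O(\eta\rho)$.

**Step 2: the estimated subspace.** The threshold in Algorithm 1 is of order $\sqrt\eta\,\rho$, so $\hat r=r$ by Weyl's inequality. Define $\hat\Pi$ and $\hat{\mathcal P}$ from $\hat X$. Truncation is the best rank $r$ approximation of $\check P$, so $\|(I-\hat\Pi)P\|_m\le2\|H\|_m$. It follows that
$$\|\hat\Pi-\Pi\|_m=O(\eta),\qquad\|\hat{\mathcal P}-\mathcal P\|_{\rm op}=O(\eta),\qquad\|P-\hat{\mathcal P}P\|_m=O(\eta^2\rho).\tag{6}$$
By (2) and (6), every $R$ in the range of $\hat{\mathcal P}$ satisfies $\|R\|_w\ge c\|R\|_m$. Since $\|R\|_w^2=\langle\hat{\mathcal P}\mathcal WR,R\rangle_m$,
$$\|R\|_m\le C\|\hat{\mathcal P}\mathcal WR\|_m .\tag{7}$$

**Step 3: linearization.** Define
$$u_i=\sum_jp_{ij}E_{ij}x_j,\qquad H^0_{ij}=u_i^Tx_j+x_i^Tu_j,\qquad J_i=\sum_jp_{ij}x_ju_j^T .$$
We have $\sum_im_i\|u_i\|^2=O(\xi^2)$, so $\|H^0\|_m=O(\sigma)$. Also $\mathcal PH^0=H^0$. By (6), the matrix $F=(I-\hat{\mathcal P})(P+H^0)$ has $\|F\|_m=o(\sigma)$.

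Put $R=\tilde P-\hat{\mathcal P}(P+H^0)$ and $K=\mathcal W(E-H^0)$. The normal equations $\hat{\mathcal P}\mathcal W(A-\tilde P)=0$ give
$$\hat{\mathcal P}\mathcal WR=\hat{\mathcal P}K+\hat{\mathcal P}\mathcal WF .$$
Since $\|K\|_{\rm op}=O(\sigma)$,
$$\|\hat{\mathcal P}K\|_m\le2\|K\hat\Pi\|_m\le2\|K\Pi\|_m+O(\eta\sigma).$$
A direct calculation gives $\sum_jK_{ij}m_jx_j=(I-G_i)u_i-J_ix_i$. Using (3), (7) and $\tilde P-P-H^0=R-F$, we obtain
$$\|\tilde P-P-H^0\|_m^2\le o(\sigma^2)+C\sum_im_i\|J_i\|_F^2\qquad\text{on }\mathcal G .$$

**Step 4: the risk.** In $J_i=\sum_{j,l}p_{ij}p_{jl}E_{jl}x_jx_l^T$, each edge variable has a coefficient of size $O(n^{-2})$. These variables are independent and centered given $X$. Hence $\mathbb E\|J_i\|_F^2=O(\rho/n^2)=o(\sigma^2)$.

For $i\ne j$,
$$H^0_{ij}=\sum_lp_{il}E_{il}\,x_l^Tx_j+\sum_lp_{jl}E_{jl}\,x_l^Tx_i .$$
Each conditional variance is at most $\rho(1-\rho)$, and $\mathbb E(x_l^Tx_j)^2=r$ for $l\neq j$. The variable $E_{ij}$ contributes $O(\rho/n^2)$. Therefore
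$$\mathbb E(H^0_{ij})^2\le r\rho(1-\rho)\Big(\frac1{d_i}+\frac1{d_j}\Big)+O(\rho/n^2).$$
Finally, $|T|^{-1}\sum_TM_{ij}^2\le C\|M\|_m^2$ and $h_T\asymp1/n$. The event $\mathcal G^c$ contributes at most $2n^{-2}=o(\sigma^2)$. The triangle inequality in $L^2$ completes the proof. ∎

### A.6 Proof of Theorem 5(b)

Let $v_1,\dots,v_n\in\mathbb R^r$ be i.i.d. from a smooth density with finite Fisher information, supported in the ball of radius $\delta/8$ around $\sqrt{1-\delta/2}\,e_1$. Then $1-\delta\le v_i^Tv_j\le1$. Put $P_{ij}=\rho v_i^Tv_j$ and $\Sigma=\mathbb Ev_1v_1^T$. This is a rank $r$ kernel with $x_i=\Sigma^{-1/2}v_i$.

Let $\pi$ be the joint density of $v=(v_1,\dots,v_n)$, and let $\ell$ be the log-likelihood of the fitting data. For a smooth function $\psi(v)$ and a smooth vector field $Z(v)$, the van Trees inequality (Gill and Levit, 1995) states that
$$\mathbb E(\hat\psi-\psi)^2\ge\frac{\{\mathbb E(Z\cdot\nabla\psi)\}^2}{\mathbb E(Z\cdot\nabla\ell)^2+\mathbb E\{\operatorname{div}(\pi Z)/\pi\}^2}.$$

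Fix $i\ne j$, and put $\psi=P_{ij}$ and $a=1/d_i+1/d_j$. Let $Z$ have component $\Sigma^{-1}v_j/d_i$ in the coordinate $v_i$, component $\Sigma^{-1}v_i/d_j$ in the coordinate $v_j$, and zero elsewhere. Then $\mathbb E(Z\cdot\nabla\psi)=\rho ra$.

Every edge variance is at least $(1-\delta)\rho(1-\rho)$, and $\mathbb E(v_l^T\Sigma^{-1}v_j)^2=r$ for $l\ne j$. Summing over the fitting pairs that contain $i$ or $j$ gives
$$\mathbb E(Z\cdot\nabla\ell)^2\le\frac{\rho ra}{(1-\delta)(1-\rho)}+O(\rho/n^2).$$
The prior term is $O(n^{-2})$, which is $o(\rho a)$ because $n\rho\to\infty$. Hence
$$\mathbb E(\hat P_{ij}-P_{ij})^2\ge(1-\delta-o(1))\,r\rho(1-\rho)\,a,$$
uniformly over pairs. Averaging over $T$ completes the proof. ∎
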